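# HOW MUCH SCHEDULING RANDOMNESS HELPS FOR EVERY POSITIVE MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler fills several positions at once and loses the dependence between them. For Markov targets, a hidden random schedule can reduce this loss. The optimal randomized error, however, was known only for positively correlated binary chains and certain products, and only while the total error stays bounded. We determine its order for every strictly positive finite-state chain, reversible or not, at every length and round budget. With $R$ rounds and $L=2^{R-1}$, the best deterministic and randomized adaptive policies have forward KL error of order $t$ and $t/L$. Here $t$ is $n/L$ times the $\chi^2$-information between two sites at distance $L$. This settles the randomized converse left open for reversible chains. The first-set entropy frontier extends to the same class, and for unrestricted $t$ the optimal order takes $\Theta(t+\log L)$ initial random bits. Positivity cannot be replaced by irreducibility: we construct a periodic chain that a randomized policy samples exactly in seven rounds, although deterministic policies need $\log_2\log n-O(1)$ rounds for bounded error.

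**Keywords:** parallel sampling, Markov chains, randomized scheduling, lower bounds, information theory.

## 1 Introduction

Drawing a batch of positions independently is fast, but it changes the joint law even if each draw uses an exact conditional. A scheduler can respond by adapting to the values it has seen, or by hiding random choices so that the errors of different schedules offset one another. How much can the second strategy gain on a general Markov chain? How much randomness does it take, and what limits the gain?

Anonymous (2026) proved that on positively correlated binary chains, in a bounded-error regime, randomization improves the optimal KL error by a factor of order $L=2^{R-1}$. That converse rests on a sign property of binary chains: independent updates can only lower pair correlations. On larger alphabets an update can move a correlation in either direction, so an adaptive policy might use one error to cancel another. The matching lower bound for reversible finite-state chains was left open.

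**How large is the gain in general?** It has order $L$ for every strictly positive chain whenever the deterministic error is nonzero (Theorem 1). We need no reversibility, no spectral hypothesis, no bound on the total error, and no divisibility condition on the length.

**How much initial randomness is needed?** The entropy frontier previously known for the symmetric binary chain holds for all these chains. Beyond the bounded-error regime a single random grid offset is not enough, and the required seed length is $\Theta(t+\log L)$ (Theorem 2).

**Can errors cancel completely?** They can if some transitions are forbidden. Theorem 3 gives one irreducible chain on which randomization saves an unbounded number of rounds.

The main new tool is the reciprocal full conditional $1/P(X_a\mid X_{-a})$. For a strictly positive Markov chain, no batch can decrease its expected value, whatever the history. Sampling $a$ together with a dependent neighbor strictly increases it. This statistic controls short-range errors. For long-range errors we show that the binary sign property survives to leading order.

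Section 3 states the results. Sections 4 and 5 derive the accuracy and randomness bounds from two propositions, and Section 6 describes the periodic example. The appendices contain the remaining proofs.

## 2 Related work

The closest work is Anonymous (2026), whose sampling model we use. The table compares scope; all chains in it are strictly positive.

| Statement | Anonymous (2026), for $L\mid n$ | Here, for all $n\ge 2L$ |
|---|---|---|
| Deterministic error $\Theta(t)$ | reversible | all chains |
| Randomized error $O(t/L)$ | reversible, bounded $t$ | all chains, all $t$ |
| Randomized error $\Omega(t/L)$ | positively correlated binary, certain products | all chains |
| Entropy frontier, bounded $t$ | symmetric binary | all chains |
| Seed length $\Theta(t+\log L)$ | symmetric binary, bounded $t$ | all chains, all $t$ |

We take four ideas from that paper: the randomly shifted grid, the combinatorial witness in Lemma 6, the tracking of a target conditional mean by a compensated Hoeffding bound, and the weighting of witnesses by first-set probabilities. Our Lemmas 9 and 10 replace its binary correlation inequalities. A martingale argument replaces its transfer-matrix analysis.

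For deterministic policies, forward KL equals accumulated conditional total correlation (Ben-Hamu et al., 2025; Wen et al., 2026). Wen et al. use this identity and a similar witness to obtain depth $\log_2\log_2 n+O(1)$ on symmetric binary chains. Exact bisection of Markov targets appears in Bansal et al. (2026), and coarse-to-fine schedules in Luxembourg et al. (2025).

Randomization also helps on other targets. Li et al. (2026) separate linear from exponentially small error at fixed depth on latent mixtures. Wu (2026) separates order $(\log n)^2$ from order $\log\log n$ rounds on balanced strings. Our periodic example concerns exact sampling of one fixed irreducible chain. Huang (2026) studies seed length for permutations. Like that work, we shorten seeds by the random-codebook method of Han & Verdú (1993).

Reciprocal conditional intensities are a classical diagnostic for Gibbs point processes (Stoyan & Grabarnik, 1991; Baddeley et al., 2005). The property we add for their lattice analogue is monotonicity under parallel updates.

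## 3 Setup and main results

Let $P=P_n$ be the stationary length-$n$ path law of a known kernel $K$ on a finite alphabet $\mathcal X$, with stationary law $\pi$. Given revealed values $x_A$, a policy chooses a batch $B\subseteq[n]\setminus A$. Each $X_j$, $j\in B$, is then drawn independently from $P(X_j\mid x_A)$ and never changed. Every run must finish within $R$ rounds.

Policies in $\mathcal D_R$ choose batches as functions of the history. Policies in $\mathcal R_R$ may also read an independent random tape. The output law $Q_\sigma$ averages over that tape. Logarithms are natural.

Define
$$
k_d(x,y)=\frac{K^d(x,y)}{\pi(y)},\qquad \Delta_d=k_d-1,\qquad 
\epsilon_d^2=\sum_{x,y}\pi(x)\pi(y)\Delta_d(x,y)^2,
$$
and put
$$
L=2^{R-1},\qquad t=\frac nL\,\epsilon_L^2 .
$$
For reversible $K$ we have $\epsilon_L^2=\sum_{j\ge2}\lambda_j^{2L}$, so $t$ agrees up to constants with the parameter of Anonymous (2026). Bisection is exact when $n<2L$, so only $n\ge2L$ needs study.

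### 3.1 The accuracy frontier

**Theorem 1 (Optimal orders for every positive chain).** *Let $K$ be strictly positive. There are $c,C>0$, depending only on $K$, such that the following holds for all $R\ge1$ and $n\ge2L$:*
$$
ct\le\inf_{\sigma\in\mathcal D_R}D_{\rm KL}(P\|Q_\sigma)\le t,
\qquad
\frac{ct}{L}\le\inf_{\sigma\in\mathcal R_R}D_{\rm KL}(P\|Q_\sigma)\le\frac{Ct}{L}.
$$
*The optimal total variation errors are at least $1-e^{-ct}$ and $1-e^{-ct/L}$, respectively. Both KL upper bounds are attained by schedules that ignore the sampled values.*

With Pinsker's inequality, the theorem gives an exact criterion for vanishing TV error. It is $t\to0$ for deterministic policies and $t/L\to0$ for randomized ones.

### 3.2 The initial-randomness frontier

Let $B_0$ be the first batch, and write $\omega_S=\Pr(B_0=S)$. Let $N(\sigma)$ be the number of sets with $\omega_S>0$.

**Theorem 2 (Initial randomness).** *Let $K$ be strictly positive, $n\ge2L$ and $t>0$.*

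*(a) For some $c=c(K)>0$, every $\sigma\in\mathcal R_R$ satisfies*
$$
D_{\rm KL}(P\|Q_\sigma)\ge\max\Big\{\frac{ct}{1+t}\sum_S\omega_S^2,\ \ ct-\log N(\sigma)\Big\}.
$$

*(b) If $t\le\tau$, then for every $h\ge0$ the optimal error under $H(B_0)\le h$ is $\Theta_{K,\tau}(t\max\{e^{-h},1/L\})$.*

*(c) Fix a sufficiently large constant $C_*$, and let $L\ge L_0(K,C_*)$. Among policies with error at most $C_*t/L$, the least value of $\log N(\sigma)$ is $\Theta_{K,C_*}(t+\log L)$. The upper bound uses no later scheduling randomness.*

### 3.3 The role of positivity

When $K$ has zeros, the oracle may follow any convention on histories of target probability zero.

**Theorem 3 (Complete cancellation).** *There is an irreducible finite-state chain of period six with two properties. For every $n$, some $\sigma\in\mathcal R_7$ has $Q_\sigma=P_n$. For an absolute constant $C$, every $\sigma\in\mathcal D_R$ has*
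$$
D_{\rm KL}(P_n\|Q_\sigma)\ge\Big\lfloor\frac{n}{26\cdot2^R}\Big\rfloor e^{-C2^R}.
$$

## 4 What scheduling randomness is worth

Here and in Section 5, $K$ is strictly positive, and $c,C$ denote positive constants depending only on $K$. We may assume $t>0$, since otherwise a fixed grid is exact. Put $\alpha=\min_{x,y}K(x,y)$ and $\theta=1-\alpha^2$. Appendix A verifies that
$$
\alpha\le k_d\le\alpha^{-1},\qquad \epsilon_{d+1}\le\theta\epsilon_d,\qquad 
\|\Delta_d\|_\infty\le\epsilon_d/\alpha\le C\theta^d. \tag{1}
$$

A *link* of a round is a pair $e=(i,j)$ of sites in $B$ that are consecutive in $A\cup B$. Its length is $|e|=j-i$. By the Markov property, a round without links is exact.

### 4.1 Achieving the rates

Call a first set $S$ *admissible* if every interval of its complement has at most $L-1$ sites. Bisecting these intervals in parallel finishes in $R-1$ further rounds and creates no links. The output law $Q_S$ therefore has density
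$$
T_S=\frac{Q_S}{P}=\prod_{(a,b)\text{ consecutive in }S}\frac1{k_{b-a}(x_a,x_b)}. \tag{2}
$$
The $L$ grids $S_i=\{a\in[n]:a\equiv i \bmod L\}$ are admissible. Each has at most $n/L$ links, and each link costs $I(X_1;X_{1+L})\le\epsilon_L^2$. This proves the deterministic upper bound.

**Proposition 4 (Randomized constructions).**

*(i) A uniform mixture of $N\le L$ distinct grids has KL error at most $Ce^{Ct}t/N$.*

*(ii) If $t>1$, a uniform mixture of at most $\lceil Le^{Ct}\rceil$ admissible sets, with repetitions allowed, has KL error at most $Ct/L$.*

Part (i) with $N=L$ gives the randomized upper bound for $t\le1$, and part (ii) gives it for $t>1$. The second construction draws a fresh offset in each of $\lceil t\rceil$ blocks. Appendix B proves both parts.

### 4.2 An output test for weighted links

Assign weights $w_e\ge0$ to the pairs of sites. Define
$$
W_a=\sum_{e\ni a}w_e,\qquad \Sigma=\sum_aW_a^2,\qquad 
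\Lambda=\sum_{\text{links }e\text{ of the run}}w_e\,\epsilon_{|e|}.
$$
The variable $\Lambda$ depends on the hidden schedule. The next proposition, proved in Appendix C, shows that a single function of the output detects it.

**Proposition 5 (Output test).** *There is $C_0=C_0(K)$ with the following property. For any weights there is $G:\mathcal X^n\to\mathbb R$ with $\mathbb E_PG=0$ such that, for every randomized adaptive policy and every $\lambda\ge0$,*
$$
\mathbb E_\sigma e^{\lambda(G(X)+\Lambda)}\le e^{C_0\lambda^2\Sigma},
\qquad \mathbb E_Pe^{-\lambda G}\le e^{C_0\lambda^2\Sigma}. \tag{3}
$$

Write $\mathsf A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. If $\Lambda\ge\delta$ on every run, Cauchy–Schwarz and (3) give
$$
\mathsf A(P,Q_\sigma)\le\inf_{\lambda\ge0}\sqrt{\mathbb E_Pe^{-\lambda G}\,\mathbb E_{Q_\sigma}e^{\lambda G}}
\le\exp\Big(-\frac{\delta^2}{16C_0\Sigma}\Big). \tag{4}
$$
We convert this to the two error measures by $D_{\rm KL}\ge-2\log\mathsf A$ and ${\rm TV}\ge1-\mathsf A$.

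### 4.3 The two lower bounds

**Lemma 6 (Witness; Anonymous, 2026).** *Suppose an unrevealed interval of $2^r$ sites is completed within $r\ge1$ rounds. Then it contains a link of length at most $2^{r-1}$ in the first of these rounds, or a later link of length at most $2^{r-2}$.*

*Proof.* The case $r=1$ is immediate. If $r\ge2$ and the first alternative fails, the first batch either meets the interval at most once or has two consecutive sites in it more than $2^{r-1}$ apart. In both cases $2^{r-1}$ consecutive sites remain unrevealed. Apply induction to them. ∎

Fix $m=\lfloor n/(2L)\rfloor$ disjoint cells of $2L$ consecutive sites, so that $t/4\le m\epsilon_L^2\le t/2$. We use weights $w_e=\theta^{L-|e|}v_e$ supported on $|e|\le L$. By (1), a link $e$ in this range adds at least $\epsilon_Lv_e$ to $\Lambda$. Each site lies in at most two pairs of each length, so Cauchy–Schwarz gives
$$
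\Sigma\le\frac4{1-\theta}\sum_e\theta^{L-|e|}v_e^2. \tag{5}
$$

**Randomized policies.** Take $v_e=1$. Lemma 6 gives $\Lambda\ge m\epsilon_L$, and (5) gives $\Sigma\le Cn$. By (4), every $\sigma\in\mathcal R_R$ has $\mathsf A(P,Q_\sigma)\le e^{-ct/L}$.

**A fixed first set.** Given $S$, let $E_S$ contain one first-round link of length at most $L$ from each cell that has one. Let $E_0$ contain all within-cell pairs of length at most $L/2$. Then
$$
\sum_{e\in E_0}\theta^{L-|e|}\le mL^2\theta^{L/2}\le Cm. \tag{6}
$$
Take $v$ to be the indicator of $E_S\cup E_0$. Then $\Sigma\le Cm$, and Lemma 6 gives $\Lambda\ge m\epsilon_L$ on every run starting with $S$. Hence
$$
\mathsf A(P,Q_\sigma)\le e^{-ct}\quad\text{for every policy with a fixed first set.} \tag{7}
$$
This covers $\mathcal D_R$ and completes the proof of Theorem 1. ∎

## 5 How much initial randomness is needed

### 5.1 Collision and support bounds

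Let $Q^S$ be the output law conditional on $B_0=S$. It is the output law of a legal policy with a fixed first set. By (7),
$$
\mathsf A(P,Q_\sigma)\le\sum_S\sqrt{\omega_S}\,\mathsf A(P,Q^S)\le\sqrt{N(\sigma)}\,e^{-ct}.
$$
This gives the second bound in Theorem 2(a).

For the first bound, put $c_2=\sum_S\omega_S^2$ and $\delta=m\epsilon_L$, and take
$$
v_e=\max_S\ \omega_S\mathbf 1\{e\in E_S\cup E_0\}.
$$
The pairs outside $E_0$ contribute at most $mc_2$ to the sum in (5). The pairs in $E_0$ have $v_e^2\le c_2$, so (6) yields $\Sigma\le Cmc_2$. On runs starting with $S$ we have $\Lambda\ge\delta\omega_S$.

Apply (3) to each conditional policy, with the same $G$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\sum_S\omega_S^3\le c_2$, we get
$$
\mathbb E_{Q_\sigma}e^{\lambda G}\le e^{C\lambda^2mc_2}\sum_S\omega_Se^{-\lambda\delta\omega_S}
\le\exp\big\{-c_2[\lambda\delta-\lambda^2(Cm+\delta^2/2)]\big\}.
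$$
Since $\mathbb E_PG=0$, Jensen's inequality gives $D_{\rm KL}(P\|Q_\sigma)\ge-\log\mathbb E_{Q_\sigma}e^{\lambda G}$. Optimizing over $\lambda$ gives the lower bound $c_2\delta^2/(4Cm+2\delta^2)$. As $\delta^2/m\in[t/4,t/2]$, part (a) follows.

### 5.2 Entropy and seed length

For (b), combine (a), the inequality $c_2\ge e^{-H(B_0)}$, and the randomized lower bound of Theorem 1. Proposition 4(i) with $N=\min\{L,\lfloor e^h\rfloor\}$ matches the result.

For (c), suppose the error is at most $C_*t/L$. When $L$ is large, (a) implies both
$$
\log N(\sigma)\ge ct/2\qquad\text{and}\qquad 
\log N(\sigma)\ge\log\frac{cL}{C_*(1+t)}\ge\tfrac12\log L-t .
$$
Together these give $\log N(\sigma)=\Omega(t+\log L)$. Proposition 4 supplies the upper bound. This proves Theorem 2. ∎

## 6 A chain on which errors cancel exactly

Let $(Y_a)$ be the stationary symmetric $\pm1$ chain with correlation $\rho=1/100$. Given $Y$, draw the following elements of $\mathbb Z_3$ independently for all $a$:

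- $U_a$ and $U'_a$ are uniform.
- $Z_a$ is $0$ if $Y_a=+1$, and is uniform on $\{1,2\}$ otherwise.
- $Z'_a$ is $0$ if $Y_a=-1$, and is uniform on $\{1,2\}$ otherwise.

Put $E_a=U_a+Z_a$, $E'_a=U'_a+Z'_a$ and $\Omega_a=(U_a,U'_a,E_a,E'_a)$. Then $\Omega_a$ determines $Y_a$. The target chain carries a phase label and moves through
$$
\Omega_a\to(\Omega_a,U_{a+1})\to(\Omega_a,U_{a+1},U'_{a+1})\to(\Omega_a,\Omega_{a+1})
\to(E_a,E'_a,\Omega_{a+1})\to(E'_a,\Omega_{a+1})\to\Omega_{a+1}.
$$
It is Markov and irreducible on the states of positive probability. A uniform initial phase makes it stationary. We call the sites that hold a single $\Omega_a$ *centers*.

Suppose the centers $a-1$ and $a+1$ are revealed. Drawing $U_a$ and $E_a$ at two different sites in one round makes $Z_a$ uniform, so $Y_a$ has mean $-1/3$. Doing the same with $U'_a$ and $E'_a$ gives mean $+1/3$. By choosing at random between these two errors, the scheduler can steer $Y_a$. Appendix D uses this to restore all the dependence lost in an earlier batch.

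## 7 Discussion

On a strictly positive finite-state chain, hidden scheduling randomness improves the optimal error by a factor of order $2^{R-1}$, and adaptation to sampled values cannot improve that order. With forbidden transitions the improvement can be infinite.

Our constants depend on $K$ and are not sharp; one of them comes from a compactness argument. We do not determine the full Shannon-entropy curve for unbounded $t$. We also leave open whether Theorem 1 holds for all irreducible aperiodic kernels with zeros.

## References

Anonymous. Why initial randomness matters in parallel Markov sampling. Manuscript under review at ICLR 2027, 2026.

A. Baddeley, R. Turner, J. Møller, and M. Hazelton. Residual analysis for spatial point processes. *J. Royal Statistical Society B*, 67, 2005.

V. Bansal, C. Cho, S. Kumar, S. Sanghavi, and P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.

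H. Ben-Hamu, I. Gat, D. Severo, N. Nolte, and B. Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. arXiv:2505.24857, 2025.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Information Theory*, 39, 1993.

H. Huang. Shared randomness and parallel rounds in permutation sampling. arXiv:2611.01028, 2026.

D. Li, B. Jin, and X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.

O. Luxembourg, H. Permuter, and E. Nachmani. Plan for speed: Dilated scheduling for masked diffusion language models. arXiv:2506.19037, 2025.

D. Stoyan and P. Grabarnik. Second-order characteristics for stochastic structures connected with Gibbs point processes. *Mathematische Nachrichten*, 151, 1991.

C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

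T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

## A Proof roadmap and conventions

Appendix B proves Proposition 4, Appendix C proves Proposition 5, and Appendix D proves Theorem 3. The three can be read independently. The kernel is strictly positive in A–C. A *pin* is a revealed site with its value.

To check (1), note that all entries of $K^d$ and of $\pi$ lie in $[\alpha,1]$. This bounds $k_d$ and gives $\epsilon_d\ge\alpha\|\Delta_d\|_\infty$. Next write $K=(1-\theta)\Pi+\theta K'$, where $\Pi(x,y)=\pi(y)$ and $K'$ is stochastic with stationary law $\pi$. Thus $K$ contracts by a factor $\theta$ both the oscillation of any function and the $L^2(\pi)$ norm of a centered function. Since $\Delta_{d+1}(\cdot,y)=K\Delta_d(\cdot,y)$, we get $\epsilon_{d+1}\le\theta\epsilon_d$.

With the reversed kernel $K^*(y,y')=\pi(y')K(y',y)/\pi(y)$, we have for $d\ge1$
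$$
\sum_{x'}K(x,x')\Delta_d(x',y)=\Delta_{d+1}(x,y)=\sum_{y'}K^*(y,y')\Delta_d(x,y'). \tag{8}
$$

## B The randomized constructions

Expectations over $X$ in this appendix are under $P$.

### B.1 Likelihood-ratio martingales

For admissible $S$, let $t(S)=\sum_{(a,b)}\epsilon_{b-a}^2$, summed over consecutive elements of $S$. Define $T_{S,s}=\mathbb E[T_S\mid X_1,\dots,X_s]$ and $1+\xi_{S,s}=T_{S,s}/T_{S,s-1}$. The increments $\xi_{S,s}$ have conditional mean zero.

Each factor in (2) has mean one given $X_{\le a}$. So for consecutive $a,b\in S$ and $a\le s\le b$,
$$
T_{S,s}=T_{S,a}\,(K^{b-s}\phi)(X_s),\qquad \phi(y)=1/k_{b-a}(X_a,y).
$$
The function $\phi$ takes values in $[\alpha,1/\alpha]$ and has oscillation at most $C\epsilon_{b-a}$. Also, $(K^{b-s+1}\phi)(X_{s-1})$ is an average of values of $K^{b-s}\phi$. Therefore
$$
1+\xi_{S,s}\in[\alpha^2,\alpha^{-2}],\qquad 
|\xi_{S,s}|\le C\eta_{S,s},\qquad \eta_{S,s}:=\epsilon_{b-a}\theta^{b-s}\quad(a<s\le b).
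$$
For $s\le\min S$ or $s>\max S$ we have $\xi_{S,s}=0$, and we set $\eta_{S,s}=0$. Thus $\sum_s\eta_{S,s}^2\le Ct(S)$.

For $k\in\{2,4\}$, Taylor's theorem on this compact range gives
$$
(1+\xi)^k(1+\xi')^{-k}\le1+k\xi-k\xi'+C(\xi^2+\xi'^2).
$$
Iterated conditioning then shows that, for all admissible $S,S'$ and all $s$,
$$
\mathbb E\,(T_{S,s}/T_{S',s})^k\le e^{C(t(S)+t(S'))}. \tag{9}
$$

### B.2 Mixing grids

Index the chosen grids by $i$, and put
$$
\bar T_s=\frac1N\sum_iT_{i,s},\qquad \nu_{i,s}=\frac{T_{i,s-1}}{N\bar T_{s-1}}.
$$
Then $\bar T_s/\bar T_{s-1}=1+\sum_i\nu_{i,s}\xi_{i,s}$, and the sum has conditional mean zero. Convexity of $x^{-2}$ and (9) give $\mathbb E\nu_{i,s}^2\le e^{Ct}/N^2$.

On the relevant range, $-\log(1+x)\le-x+Cx^2$. Together with Minkowski's inequality this yields
$$
\mathbb E[-\log\bar T_n]\le C\sum_s\mathbb E\Big(\sum_i\nu_{i,s}\eta_{i,s}\Big)^2
\le\frac{Ce^{Ct}}{N^2}\sum_s\Big(\sum_i\eta_{i,s}\Big)^2 .
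$$
Distinct grids have distinct next points after a given site, so $\sum_i\eta_{i,s}\le\epsilon_L/(1-\theta)$. Also $\sum_{s,i}\eta_{i,s}\le N(n/L)\epsilon_L/(1-\theta)$. The last sum in the display is therefore at most $CNt$, which proves part (i).

### B.3 Independent offsets in blocks

Let $t>1$. If $\epsilon_L^2>1/8$, then (1) bounds $L$ in terms of $K$, and a single grid proves (ii). Otherwise $J=\lceil t\rceil\le n/(4L)$.

Split $[n]$ into $J$ intervals of nearly equal length. Remove the last $L$ sites from every interval except the final one, and call the remaining pieces *cores*. Each core has between $3L$ and $2n/J$ sites, so its own parameter $t$ is at most $2$.

Choose an independent uniform grid in each core. The last point in one core and the first point in the next are at a distance $d\in(L,3L)$. Insert points that divide this distance into $\lceil d/L\rceil$ nearly equal parts. There are at most three parts, each of length in $[L/2,L]$. The resulting random set $S$ is admissible, and $t(S)\le Ct$.

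By (1), each connecting link contributes a factor of at least $e^{-C\theta^{L/2}}$ to (2). Since the offsets are independent, $\bar T=\mathbb E_ST_S$ satisfies, pointwise,
$$
\bar T\ge e^{-CJ\theta^{L/2}}\prod_{\text{cores}}\bar T_{\rm core}.
$$
Here $\bar T_{\rm core}$ is the density of the full grid mixture for the stationary chain on that core. Part (i) gives
$$
\mathbb E[-\log\bar T]\le CJ(\theta^{L/2}+1/L)\le Ct/L. \tag{10}
$$

### B.4 Shortening the seed

Draw independent copies $S^1,\dots,S^N$ of $S$. Put $Z_k=T_{S^k}/\bar T$, and let $\bar Z$ be their average. Given $X$, the $Z_k$ are i.i.d. with mean one. Jensen's inequality and (9) bound both $\mathbb EZ_1^4$ and $\mathbb EZ_1^{-2}$ by $e^{Ct}$. Hence
$$
\mathbb E(\bar Z-1)^4\le Ce^{Ct}/N^2,\qquad \mathbb E\bar Z^{-2}\le e^{Ct}.
$$
Since $-\log z\le1-z+(z-1)^2/z$, Cauchy–Schwarz gives $\mathbb E[-\log\bar Z]\le Ce^{Ct}/N$.

Take $N=\lceil Le^{Ct}\rceil$. The empirical mixture has density $\bar T\bar Z$. By (10), its expected KL error is at most $Ct/L+C/L\le 2Ct/L$. Some realization does at least as well, which proves (ii). ∎

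## C The output test

For $G:\mathcal X^n\to\mathbb R$, let $M_G(x_A)=\mathbb E_P[G\mid x_A]$. At a history $x_A$ with batch $B$, write $p=P(\cdot\mid x_A)$, with marginals $p_j$, and let $q=\prod_{j\in B}p_j$. The *deficit* of $G$ in this round is
$$
\mathsf D_G=M_G(x_A)-\mathbb E_qM_G(x_A,X_B).
$$
It is linear in $G$. We will construct $G$ so that its deficit in every round is at least that round's contribution to $\Lambda$.

For a link $(i,j)$ of length $d$, let $l<i$ and $r>j$ be the nearest sites of $A$. The Markov property gives
$$
p_{ij}(x,y)\propto\mu_0(x)k_d(x,y)\nu(y),\qquad 
\mu_0(x)=K^{i-l}(x_l,x),\quad \nu(y)=\pi(y)k_{r-j}(y,x_r). \tag{11}
$$
If a pin is absent, the corresponding vector is $\pi$, and we set $l=0$ or $r=n+1$. Both $\mu_0$ and $\nu$ are probability vectors bounded below by $\alpha\pi$.

### C.1 Influence of one pin

Put $\beta=\theta^{1/15}$. Call $V:[n]\to[0,\infty)$ *regular* if $V_a\le\beta^{-|a-b|}V_b$ for all $a,b$.

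**Lemma 7.** *Let $V$ be regular. Suppose that, for each $a$, changing $x_a$ changes $G$ by at most $V_a$. Then changing one pin $x_a$ changes $M_G(x_A)$ by at most $CV_a$.*

*Proof.* Couple the two conditional laws by sampling outward from $a$ until the next pin on each side. Toward a pin of value $z$ on the right, the transition probabilities are $K(x,y)K^s(y,z)/K^{s+1}(x,z)$ with $s\ge1$. Toward one on the left, they are $K^s(z,y)K(y,x)/K^{s+1}(z,x)$. Without a pin they are given by $K$ or $K^*$.

All these entries are at least $\alpha^2$. The two copies can therefore be made to merge with probability at least $1-\theta$ at each step. Beyond the neighboring pins, take them equal. Site $b$ then differs with probability at most $\theta^{|a-b|}$, and $\sum_b\theta^{|a-b|}V_b\le CV_a$. ∎

**Lemma 8.** *Under the hypotheses of Lemma 7, every policy and every real $\lambda$ satisfy*
$$
\mathbb E_\sigma\exp\Big\{\lambda\Big(G(X)-\mathbb E_PG+\sum_{\rm rounds}\mathsf D_G\Big)\Big\}
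\le\exp\Big\{C\lambda^2\sum_aV_a^2\Big\}.
$$

*Proof.* Condition on the tape and the history. The variable
$$
\zeta=M_G(x_A,X_B)-M_G(x_A)+\mathsf D_G
$$
is a centered function of the independent values $X_B$. Lemma 7 and Hoeffding's lemma, applied one coordinate at a time, give $\mathbb E_qe^{\lambda\zeta}\le\exp\{C\lambda^2\sum_{a\in B}V_a^2\}$. The running product of the factors $\exp\{\lambda\zeta-C\lambda^2\sum_{a\in B}V_a^2\}$ is thus a supermartingale. On every run the $M_G$ terms telescope and the batches partition $[n]$, which gives the claim. ∎

### C.2 Reciprocal conditionals are monotone

Define $H_a(x)=1/P(x_a\mid x_{[n]\setminus\{a\}})$. This function depends only on $x_{a-1},x_a,x_{a+1}$, and it is at most $\alpha^{-2}$.

**Lemma 9.** *For every history, batch and site $a$, we have $\mathsf D_{H_a}\le0$. If $(a,a+d)$ is a link, then $\mathsf D_{H_a}\le-\gamma_d$. Here $\gamma_d\ge0$ depends only on $K$ and $d$, and it is positive whenever $\epsilon_d>0$.*

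*Proof.* By strict positivity, $P(x)H_a(x)=P(x_{[n]\setminus\{a\}})$ for every $x$. Summing over the unrevealed coordinates gives
$$
M_{H_a}(x_A)=\begin{cases}|\mathcal X|,&a\notin A,\\ 1/P(x_a\mid x_{A\setminus\{a\}}),&a\in A.\end{cases}
$$
If $a\notin A\cup B$, the deficit is therefore zero.

Otherwise, let $U$ and $U'$ be the values at the nearest sites of $(A\cup B)\setminus\{a\}$ to the left and right of $a$. Treat an old pin or an absent site as a constant. The new conditional mean depends on the batch only through $(U,X_a,U')$.

If $a\in A$, the pin at $a$ makes $U$ and $U'$ independent under $p$. Their joint law is then the same under $p$ and $q$, so the deficit is again zero.

Now let $a\in B$. The Markov property gives $p(z\mid u,u')=p(z)p(u\mid z)p(u'\mid z)/p(u,u')$. Hence
$$
\mathbb E_qM_{H_a}(x_A,X_B)=\sum_{z,u,u'}\frac{p(z)p(u)p(u')}{p(z\mid u,u')}
=\sum_z\mathbb E_p\Big[\frac{p(U)}{p(U\mid z)}\,\frac{p(U')}{p(U'\mid z)}\Big].
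$$
Apply $s\ge1+\log s$ inside the expectation. The logarithm separates the two factors, so the dependence between $U$ and $U'$ plays no role:
$$
-\mathsf D_{H_a}\ge\sum_z\big[D_{\rm KL}(p_U\|p_{U\mid z})+D_{\rm KL}(p_{U'}\|p_{U'\mid z})\big]\ge0 .
$$

If $(a,a+d)$ is a link, then $(X_a,U')$ has law (11). Let $\gamma_d$ be the minimum of $\sum_zD_{\rm KL}(p_{U'}\|p_{U'\mid z})$ over the compact set of probability vectors $\mu_0,\nu\ge\alpha\pi$. If $\gamma_d=0$, one of the tables (11) is a product, so $k_d$ has rank one. All row and column $\pi$-averages of $k_d$ equal one, which forces $k_d\equiv1$ and $\epsilon_d=0$. ∎

### C.3 Pair scores are monotone to leading order

Let $f_{ab}(x)=\Delta_{b-a}(x_a,x_b)/\epsilon_{b-a}$ for $a<b$, with $f_{ab}=0$ if $\epsilon_{b-a}=0$. By (1), $|f_{ab}|\le1/\alpha$.

**Lemma 10.** *Let $F=\sum_{a<b}w_{ab}f_{ab}$ with $w\ge0$. Suppose $\sum_{e\ni a}w_e\le V_a$ for all $a$, where $V$ is regular. Then in every round*
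$$
\mathsf D_F\ge\sum_{\text{links }(i,j)}\epsilon_{j-i}\big(\alpha^2w_{ij}-C_1V_i\,\beta^{3(j-i)}\big),
$$
*where $C_1$ depends only on $K$.*

*Proof.* **Step 1: reduction to one link.** List the batch as $i_1<i_2<\cdots$, and put $h_s=\mathbb E_qM_F(x_A,X_{i_1},\dots,X_{i_s})$. Since $h_1=M_F(x_A)$, we have $\mathsf D_F=\sum_{s<|B|}(h_s-h_{s+1})$.

Write $i=i_s$, $j=i_{s+1}$ and $d=j-i$. Under $p$, the law of $X_j$ given the earlier batch values is $p(\cdot\mid X_i)$. Therefore
$$
h_s-h_{s+1}=\mathbb E_q\langle\kappa,g\rangle,\qquad \kappa=p_{ij}-p_i\otimes p_j,
$$
where $\langle\kappa,g\rangle=\sum_{x,y}\kappa(x,y)g(x,y)$ and
$$
g(x,y)=M_F(x_A,X_{i_1},\dots,X_{i_{s-1}},X_i=x,X_j=y).
$$
We have $\kappa=0$ unless $(i,j)$ is a link, so assume that it is one. Fix the earlier batch values and regard them as pins in $g$.

Let $l'$ be the nearest site of $A\cup B$ to the left of $i$, with $l'=0$ if there is none. Either $l'=l$, or $(l',i)$ is a link of length $d'=i-l'$. Put $\mu=K^{i-l'}(x_{l'},\cdot)$, or $\mu=\pi$ if $l'=0$.

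**Step 2: linearization.** Write $\Delta=\Delta_d$, and let a probability vector in an argument denote averaging. Define
$$
\tilde\Delta(x,y)=\Delta(x,y)-\Delta(\mu,y)-\Delta(x,\nu)+\Delta(\mu,\nu),\qquad 
\kappa_0(x,y)=\mu(x)\nu(y)\tilde\Delta(x,y).
$$
With $z=1+\Delta(\mu_0,\nu)\ge\alpha$, formula (11) gives
$$
\kappa(x,y)=\frac{\mu_0(x)\nu(y)}{z^2}\Big[z\,(1+\Delta(x,y))-(1+\Delta(x,\nu))(1+\Delta(\mu_0,y))\Big].
$$
The part linear in $\Delta$ is $\kappa_0$ with $\mu_0$ in place of $\mu$, and the remainder is $O(\epsilon_d^2)$. If $l'\ne l$, both $\mu$ and $\mu_0$ are within $C\theta^{d'}$ of $\pi$. Hence
$$
\|\kappa_0\|_1\le C\epsilon_d,\qquad 
\|\kappa-\kappa_0\|_1\le C\epsilon_d\big(\theta^d+\theta^{d'}\mathbf 1\{l'\ne l\}\big).
$$
Both tables have zero marginals. By Lemma 7, $g$ varies by at most $CV_i$ in its first argument. Thus
$$
|\langle\kappa-\kappa_0,g\rangle|\le CV_i\epsilon_d\big(\theta^d+\theta^{d'}\mathbf 1\{l'\ne l\}\big). \tag{12}
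$$

**Step 3: cutting the bridge.** Write $g=\sum w_{ab}g_{ab}$, where $g_{ab}$ is the conditional mean of $f_{ab}$. Fix $a<b$. Those of $a,b$ that lie in $(i,j)$ divide $[i,j]$ into at most three intervals. Let $[u,v]$ be a longest one. Then $v-u\ge d/3$ and $a,b\notin(u,v)$.

Given $X_i=x$ and $X_j=y$, define a *cut law* on the sites outside $(u,v)$ from three independent pieces:

- run $K$ forward from $i$ to $u$;
- run $K^*$ backward from $j$ to $v$;
- keep the true conditional law outside $[i,j]$.

The true conditional law of these sites has density $k_{v-u}(X_u,X_v)/k_d(x,y)$ with respect to the cut law. By (1), the mean $\hat g_{ab}(x,y)$ of $f_{ab}$ under the cut law satisfies
$$
\|g_{ab}-\hat g_{ab}\|_\infty\le C\theta^{d/3}.
$$
The difference is zero if neither $a$ nor $b$ lies in $(i,j)$, because then $(u,v)=(i,j)$. The other pairs have total weight at most $\sum_{i<a<j}V_a\le d\beta^{-d}V_i$. Since $\theta^{1/3}=\beta^5$,
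$$
\sum_{a<b}w_{ab}\,|\langle\kappa_0,g_{ab}-\hat g_{ab}\rangle|\le CV_i\epsilon_d\,d\beta^{4d}\le CV_i\epsilon_d\beta^{3d}. \tag{13}
$$

**Step 4: every cut term is nonnegative.** We claim that $\langle\kappa_0,\hat g_{ab}\rangle\ge0$. Unless $l'<a\le u$ and $v\le b<r$, the function $\hat g_{ab}$ depends on at most one of $x,y$, and the pairing vanishes. It also vanishes if $\epsilon_{b-a}=0$.

In the remaining case, draw $(X_i,X_j)\sim\mu\otimes\nu$ and then apply the cut law. The block $(X_s)_{l'<s\le u}$ is now an unconditioned $K$-chain, started from the pin at $l'$ or stationary if there is none. The block $(X_s)_{v\le s<r}$, read from right to left, is likewise an unconditioned $K^*$-chain. The two blocks are independent.

Let $\mathsf E_s^-$ be conditional expectation given the left block up to site $s$ and the whole right block. Let $\mathsf E_s^+$ be conditional expectation given the right block from site $s$ on and the whole left block. These orthogonal projections all commute, because each family is nested and the blocks are independent.

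Put $Z=\Delta_{v-u}(X_u,X_v)$. Repeated use of (8) gives
$$
\Delta_{b-a}(X_a,X_b)=\mathsf E_a^-\mathsf E_b^+Z,\qquad 
\tilde\Delta(X_i,X_j)=(I-\mathsf E_{l'}^-)(I-\mathsf E_r^+)\mathsf E_i^-\mathsf E_j^+Z .
$$
Consequently
$$
\epsilon_{b-a}\langle\kappa_0,\hat g_{ab}\rangle
=\mathbb E\big[Z\cdot(I-\mathsf E_{l'}^-)(I-\mathsf E_r^+)\mathsf E_i^-\mathsf E_j^+\mathsf E_a^-\mathsf E_b^+Z\big]\ge0,
$$
since a product of commuting orthogonal projections is an orthogonal projection.

For $(a,b)=(i,j)$ and $\epsilon_d>0$ we can say more. We have $\mu,\nu\ge\alpha\pi$, and $\Delta$ is orthogonal in $L^2(\pi\otimes\pi)$ to every function of a single coordinate. Hence
$$
\langle\kappa_0,\hat g_{ij}\rangle=\frac{\|\tilde\Delta\|^2_{L^2(\mu\otimes\nu)}}{\epsilon_d}
\ge\frac{\alpha^2\|\tilde\Delta\|^2_{L^2(\pi\otimes\pi)}}{\epsilon_d}\ge\alpha^2\epsilon_d. \tag{14}
$$

**Step 5: summation.** Combine (12)–(14) and sum over links. Only the term $V_i\epsilon_d\theta^{d'}$ is not yet in the required form. If $d'\ge d$, it is at most $V_i\epsilon_d\beta^{3d}$. If $d'<d$, regularity and (1) bound it by $V_{l'}\epsilon_{d'}\beta^{3d'}$, and we charge it to the link $(l',i)$. Each link receives at most one such charge. ∎

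### C.4 Proof of Proposition 5

Given $w$, put $V_a=\sum_b\beta^{|a-b|}W_b$. This sequence is regular and dominates $W$. Young's convolution inequality gives $\sum_aV_a^2\le C\Sigma$.

First we handle long links. Enlarge the weights to
$$
w'_{ab}=w_{ab}+V_a\beta^{2(b-a)}\qquad(a<b).
$$
By regularity, $\sum_{e\ni a}w'_e\le C_2V_a$ for some $C_2=C_2(K)$. Lemma 10, applied to $F=\sum w'_{ab}f_{ab}$ with the regular sequence $C_2V$, gives
$$
\mathsf D_F\ge\sum_{\text{links }(i,j)}\epsilon_d\Big[\alpha^2w_{ij}+V_i\big(\alpha^2\beta^{2d}-C_1C_2\beta^{3d}\big)\Big],\qquad d=j-i .
$$
The expression in parentheses is nonnegative for all $d\ge d_0$, where $d_0$ depends only on $K$.

Only finitely many lengths remain. By Lemma 9 there is $C_3=C_3(K)\ge0$ with $C_3\gamma_d\ge C_1C_2\epsilon_d$ for all $d<d_0$. Define
$$
G_0=\alpha^{-2}\Big(F-C_3\sum_aV_aH_a\Big),\qquad G=G_0-\mathbb E_PG_0 .
$$
Every $-H_a$ has nonnegative deficit, and distinct links in a round have distinct left endpoints. Thus in every round
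$$
\mathsf D_G\ge\sum_{\text{links }e}w_e\epsilon_{|e|},
$$
and the deficits along any run sum to at least $\Lambda$.

Changing $x_a$ changes $G$ by at most $CV_a$. Lemma 8 now gives the first inequality in (3). For the second, apply Lemma 8 with $-\lambda$ to the policy that reveals one site per round. That policy has output law $P$ and zero deficits. ∎

## D Proof of Theorem 3

### D.1 Steering one center

Suppose the centers $a-1$ and $a+1$ are revealed and nothing between them is. In one round, sample the two sites holding $(\Omega_{a-1},U_a)$ and $(E_a,E'_a,\Omega_{a+1})$.

The singleton conditionals make $U_a$ uniform and $(E_a,E'_a)$ uniform. So $U_a$, $Z_a=E_a-U_a$ and $E'_a$ come out independent and uniform. Hence $Y_a$ has mean $-1/3$, and given $Y_a$ these three variables have their target law. Sampling the center $a$ in the next round gives $\Omega_a$ its target law conditional on $Y_a$.

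Using instead the sites holding $(\Omega_{a-1},U_a,U'_a)$ and $(E'_a,\Omega_{a+1})$ gives the same conclusion with mean $+1/3$. A random choice between the two options achieves any mean in $[-1/3,1/3]$. Nonadjacent centers can be steered independently in the same two rounds.

### D.2 An exact decomposition of the bridge

Condition on $Y_1$ and $Y_m$. Let $u_a$ be the conditional mean of $Y_a$ for $1<a<m$. For $a\le m-2$, let $g_a(y)$ be the conditional mean of $Y_{a+1}$ given $Y_a=y$. Then $|g_a|\le\tanh(2\operatorname{artanh}\rho)\le0.02$, and averaging gives $|u_a|\le0.02$.

For $2\le a\le m-2$ and $|b|\le0.1$, define
$$
z=2b-u_a,\qquad b'(y)=\frac{2(1+by)g_a(y)-(1+zy)u_{a+1}}{1+u_ay}.
$$
Then $|z|\le0.22$ and $|b'(y)|\le(0.044+0.0244)/0.98<0.1$. Comparing the constant terms and the coefficients of $y'$ verifies that
$$
(1+by)(1+g_a(y)y')=\tfrac12(1+u_ay)(1+b'(y)y')+\tfrac12(1+zy)(1+u_{a+1}y'). \tag{15}
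$$

Consider the following scan. It starts in state $(a,b)=(2,u_2)$ and is empty if $m=2$. While $a\le m-2$, toss a fair coin.

- **Heads.** Draw $Y_a$ with mean $u_a$, and call $a$ *free*. Move to $(a+1,b'(Y_a))$.
- **Tails.** Draw $Y_a$ with mean $z$, and call $a$ *steered*. Independently draw $Y_{a+1}$ with mean $u_{a+1}$, and call $a+1$ free. Stop if $a+2=m$; otherwise move to $(a+2,g_{a+1}(Y_{a+1}))$.

If the scan reaches $a=m-1$, draw $Y_a$ with mean $b$ and call $a$ steered.

By (15) and backward induction, the scan from state $(a,b)$ generates a spin of mean $b$ followed by the bridge transitions. The full scan therefore generates the bridge exactly.

The set of free indices depends only on the coins. Given the coins, the free spins are independent with means $u_a$. Each steered mean lies in $[-1/3,1/3]$ and depends only on the endpoints, the coins and the free spins. No two steered indices are adjacent. We may therefore draw all the free spins first and then all the steered spins.

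### D.3 The seven rounds

For $n\le11$, use bisection. For $n\ge12$ there are at least two centers, which we number $1,\dots,m$.

- Rounds 1–3 reveal site $1$, which determines the phase, then the first center, then the last center. A step is skipped if its site is already revealed.
- Round 4 tosses the coins of D.2 and samples all free centers.
- Rounds 5 and 6 steer the other centers as in D.1.
- Round 7 fills the remaining sites between centers, which the centers determine.

The two end intervals have at most five sites each and are conditionally independent of the middle. Bisect them during rounds 4–6. By D.1 and D.2, the output law is exactly $P_n$.

### D.4 The deterministic lower bound

We use two facts from Wen et al. (2026, Proposition 5 and Lemma 1), neither of which needs full support. First, for a deterministic policy,
$$
D_{\rm KL}(P\|Q_\sigma)=\mathbb E_P\sum_{\rm rounds}\Big[\sum_{j\in B}H(X_j\mid x_A)-H(X_B\mid x_A)\Big].
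$$
Second, the bracket is at least the sum of $I(X_i;X_j\mid x_A)$ over any disjoint pairs in $B$.

Take $\lfloor n/(26\cdot2^R)\rfloor$ disjoint cells of $26\cdot2^R$ sites. Call a pair $i<j$ in a batch *deep* if $[i-12,j+12]$ lies in one cell and was entirely unrevealed before the round.

Suppose a round has no deep pair in a given cell. An unrevealed run of length $\ell$ in that cell then loses at most one of its central $\ell-24$ sites. A run of length $\ell'$ survives with $\ell'+25\ge(\ell+25)/2$. After $R$ such rounds an unrevealed site would remain. So every cell contains a deep pair in some round.

It remains to bound the information of a deep pair. If nothing has been revealed, the phase labels give $I(X_i;X_j)\ge\log6$.

Otherwise the phase is known. Let $a$ index the last center at or before $i$, and let $b$ index the first center at or after $j$. No pin lies between the centers $a-1$ and $b+1$, inclusive. The conditional law of $(Y_a,Y_b)$ is therefore proportional to
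$$
(1+\eta y)(1+\rho^{b-a}yy')(1+\eta'y'),\qquad |\eta|,|\eta'|\le\rho .
$$
Its covariance is
$$
\frac{\rho^{b-a}(1-\eta^2)(1-\eta'^2)}{(1+\eta\eta'\rho^{b-a})^2}\ge\frac{\rho^{b-a}}2 .
$$
Given the pins, $Y_a,X_i,X_j,Y_b$ form a Markov chain. Data processing and Pinsker's inequality give
$$
I(X_i;X_j\mid x_A)\ge I(Y_a;Y_b\mid x_A)\ge\rho^{2(b-a)}/8\ge e^{-C2^R}.
$$
Charging one deep pair per cell, in the first round that has one, proves the stated bound. ∎
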